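\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Flip}{\mathcal{F}_{\mathrm{lip}}}
\newcommand{\Fsm}{\mathcal{F}_{\mathrm{sm}}}
\DeclareMathOperator{\vol}{vol}

\title{How Long First Order Methods take to Reach Global Minimizers of Non-Convex Functions, up to Absolute Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Global minimization of a non-convex function from stochastic gradients takes time exponential in the dimension. We determine this time up to constant factors that depend on no parameter, not even the dimension. Let $d\ge3$, let a minimizer lie in a ball of radius $R$, and let the gradient noise have variance $\sigma^2$. For small $\epsilon$, the optimal number of queries is of order $(1+\sigma^2/L^2)(LR/\epsilon)^d$ for $L$-Lipschitz functions, and of order $\frac{d^2\sigma^2}{H\epsilon}\big(\frac{HR^2}{4\epsilon}\big)^{d/2}$ for functions with an $H$-Lipschitz gradient. One explicit correction factor extends both formulas to constant accuracy. The lower bounds hide a well behind a coin whose bias varies with the query. The matching methods use no function values. As a consequence, we obtain the minimax error up to a factor $1+O(\log d/d)$.
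\end{abstract}

\section{Introduction}

Stochastic first order methods are routinely run on non-convex objectives. Most of their theory concerns stationary points, in high dimension \cite{Arjevani,Kornowski} and recently in fixed dimension \cite{Fixed}. For global minimizers, Kesari and Honorio \cite{KH} state the lower bound $c_0\sqrt{2^d/(T\ell)}$ on the minimax error of adaptive methods that make $T$ queries, each answered with $\ell$ coin tosses. They give no upper bound. This leaves open the base of the exponential, the factors in front of it, and the price of the noise.

Other work answers parts of these questions. With exact answers and $k$ bounded derivatives, the complexity has order $\epsilon^{-d/k}$, also for adaptive and randomized methods \cite{NY,Novak}. Ma et al.\ \cite{Ma} give an explicit lower bound for functions with a Lipschitz gradient, but it differs from the covering upper bound by a factor exponential in $d$. With noisy values and no gradients, the rates are known up to logarithms and factors depending on $d$ \cite{WBS}. We compare with these results in Section~\ref{sec:discussion}.

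We prove lower and upper bounds whose ratio is an absolute constant. Let $r=\epsilon/L$ for $L$-Lipschitz functions and $r=2\sqrt{\epsilon/H}$ for $H$-smooth functions. For $r\le R/2$ and failure probability $\delta\in[\exp(-2^{d/2}),1/3]$, the optimal number of queries is of order
\[
\Big(\frac Rr\Big)^{d}\Big(1+\frac{\sqrt d\,r}{R}\Big)\log\frac1\delta\ \times\
\begin{cases}
\sigma^2/L^2 & \text{for Lipschitz functions, if }\sigma\ge L,\\[2pt]
d^2\sigma^2/(H\epsilon) & \text{for smooth functions, if }\sigma^2\ge H\epsilon.
\end{cases}
\]
To our knowledge, no such characterization was available for either class. For smooth functions, we know of no earlier determination of the base of the exponential even without noise.

The difficulty is that losing a constant factor in $\epsilon$ costs a factor $e^{\Theta(d)}$ in queries. Every step must therefore be accurate to $O(\epsilon/d)$. For the lower bound, we tune the noise to the slope of a well near its rim, where almost all of its volume lies. For the upper bound, we show that gradient steps started just inside the rim produce a good candidate, and that the best candidate can be identified from gradients alone at no greater cost.

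\section{Preliminaries}

This section fixes the oracle, the measure of complexity and the two function classes.

\subsection{Notation}
Throughout, $d\ge3$, $\|\cdot\|$ is the Euclidean norm, and $B(x,t)$ is a closed ball. We write $\D=B(0,R)$, $\Pi$ for the projection onto $\D$, $\mathbb I$ for an indicator, and $t_+=\max\{t,0\}$. The letter $C$ denotes an absolute constant that may change from line to line. The volume $\omega_d$ of the unit ball satisfies, by log-convexity of the Gamma function,
\begin{equation}\label{eq:omega}
\sqrt{d/(2\pi)}\le \omega_{d-1}/\omega_d\le\sqrt{(d+1)/(2\pi)}.
\end{equation}

\subsection{Stochastic first order oracles}
\begin{definition}\label{def:oracle}
An oracle $\phi$ of variance $\sigma^2$ answers a query $x\in\R^d$ about a function $g$ with a pair $(\widehat g,\widehat v)$, drawn afresh from a law that depends only on $g$ and $x$, such that
\[
\E\widehat g=g(x),\qquad \E\widehat v=\nabla g(x),\qquad \E\|\widehat v-\E\widehat v\|^2\le\sigma^2 .
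\]
Where $g$ is not differentiable, $\E\widehat v$ may be any Clarke subgradient.
\end{definition}
As in \cite{KH}, the value $\widehat g$ is only required to be unbiased. Our methods never read it. In our lower bound it has variance at most $\sigma^2r^2$.

\subsection{Non-convex optimization in the oracle model}
A method $\mathcal M$ knows the parameters of the problem. It makes at most $T$ queries, adaptively and possibly at random, and outputs a point $\widehat x$. Its error is $g(\widehat x)-\min g$. For a class $\mathcal F$, let $T^*(\epsilon,\delta)$ be the least $T$ for which some method satisfies
\[
\Pr\big[g(\widehat x)-\min g\ge\epsilon\big]\le\delta\qquad\text{for all }g\in\mathcal F\text{ and all oracles }\phi .
\]
The minimax error is $\epsilon_T^*=\inf_{\mathcal M}\sup_{g,\phi}\E[g(\widehat x)-\min g]$. Each of our lower bounds uses one fixed oracle, so it also holds when the method knows $\phi$.

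\subsection{Function classes of interest}
We consider functions $g:\R^d\to\R$ that have a global minimizer in $\D$. The class $\Flip$ contains those that are $L$-Lipschitz. The class $\Fsm$ contains those with an $H$-Lipschitz gradient. To an accuracy $\epsilon>0$ we attach a radius $r$ and a sample size $m$.
\begin{center}
\begin{tabular}{lccc}
\toprule
Class & $r$ & $m$ & Noise condition\\
\midrule
$\Flip$ & $\epsilon/L$ & $\sigma^2/L^2$ & $\sigma\ge L$\\
$\Fsm$ & $2\sqrt{\epsilon/H}$ & $d^2\sigma^2/(H\epsilon)$ & $\sigma^2\ge H\epsilon$\\
\bottomrule
\end{tabular}
\end{center}
The effective number of hiding places for a ball of radius $r$ centered in $\D$ will be
\[
N=N(r)=(R/r)^d\big(1+\sqrt d\,r/R\big).
\]
We call $\epsilon$ \emph{admissible} if $r\le R/2$ and the noise condition holds. Every smaller accuracy is then admissible too, and
\begin{equation}\label{eq:basic}
N\ge2^d,\qquad 1\le(\sigma r/\epsilon)^2\le m .
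\end{equation}
For both classes, the product $M(\epsilon)=Nm$ satisfies
\begin{equation}\label{eq:scale}
\lambda^{d/2}M(\epsilon)\le M(\epsilon/\lambda)\le\lambda^dM(\epsilon)\qquad(\lambda\ge1).
\end{equation}

\section{Problem Formulation}

We first construct a difficult subclass and an oracle for it, and reduce the lower bound to coin tossing. We then develop the two parts of the optimal method: identifying the best point of a list, and constructing lists that contain a good point. Throughout this section $\epsilon$ is admissible.

\subsection{Constructing a difficult subclass of functions}
Hiding one well in a flat function is a classical device \cite{NY}. For $z\in\D$ let $g_z(x)=w(\|x-z\|)$. For $\Flip$ take $w(t)=-L(r-t)_+$, and for $\Fsm$ take
\[
w(t)=\begin{cases}Ht^2/2-Hr^2/4,& t\le r/2,\\ -H(r-t)_+^2/2,& t\ge r/2.\end{cases}
\]
In the second case $\nabla g_z$ is locally Lipschitz. Almost everywhere, the Hessian has eigenvalues $w''(t)\in\{0,\pm H\}$ and $w'(t)/t\in[0,H]$. Thus $g_z$ belongs to its class in both cases. It has minimum $-\epsilon$ at $z$ and vanishes outside $B(z,r)$. An output outside $B(z,r)$ therefore has error $\epsilon$.

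At the kinks of the Lipschitz well we set $\nabla g_z=0$, which is a Clarke subgradient there. Define
\[
G_z(x)=L\,\mathbb I(\|x-z\|<r)\ \text{ for }\Flip,\qquad G_z(x)=H(r-\|x-z\|)_+\ \text{ for }\Fsm .
\]
Then $\|\nabla g_z\|\le G_z$ and $|g_z|\le rG_z$. The center $z$ is drawn from the following distribution.

\begin{lemma}\label{lem:prior}
There is a probability measure $\mu$ on $\D$ such that, for all $x\in\R^d$ and $0\le t\le r$,
\[
\mu(B(x,t))\le\frac2N\Big(\frac tr\Big)^{d-1},\qquad \E_{z\sim\mu}\,G_z(x)^2\le\frac{16\sigma^2}{Nm}.
\]
The first inequality requires only $r\le R/2$.
\end{lemma}
The proof is in Appendix~\ref{app:prior}. The factor $d^2$ in $m$ arises because most of the smooth well lies within $O(r/d)$ of its rim, where the slope is $O(Hr/d)$.

\subsection{Oracle answers and coin tossing}
Coin tossing oracles appear in \cite{Agarwal,KH}, and oracles that reveal a rescaled gradient with small probability appear in \cite{Arjevani}. We let the bias of the coin follow $G_z$. At a query $x$, the oracle draws $b\in\{0,1\}$ with
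\[
\Pr[b=1]=p=\frac{G_z(x)^2}{\sigma^2+G_z(x)^2}.
\]
It returns $(0,0)$ if $b=0$ and $(g_z(x),\nabla g_z(x))/p$ if $b=1$. The answer is unbiased. When $p>0$ we have $(1-p)/p=\sigma^2/G_z(x)^2$, so the gradient has variance at most $\sigma^2$ and the value at most $\sigma^2r^2$. On functions outside the subclass, the oracle answers exactly.

\subsection{Lower bounds on coin tossing}
\begin{lemma}\label{lem:coin}
Let $z\sim\mu$. Any method that makes $T$ queries to this oracle has error at least $\epsilon$ with probability at least
\[
\max\Big\{\frac34\exp\Big(-\frac{64T}{3Nm}\Big),\ 1-\frac2N-\frac{16T}{Nm}\Big\}.
\]
\end{lemma}
\begin{proof}
Fix the internal randomness of the method. Let $x_1,\dots,x_T$ be its queries and $\widehat x$ its output when every answer is $(0,0)$. These points do not depend on $z$. Put $V(z)=\sum_tG_z(x_t)^2/\sigma^2$. Given $z$, all the coins show $0$ with probability
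\[
\prod_t\big(1+G_z(x_t)^2/\sigma^2\big)^{-1}\ge e^{-V(z)}.
\]
Let $A=\{z:\|z-\widehat x\|>r\}$. The failure probability is at least $\int_Ae^{-V}d\mu$. By Lemma~\ref{lem:prior}, $\mu(A)\ge1-2/N\ge3/4$ and $\int V\,d\mu\le16T/(Nm)$. Jensen's inequality for $\mu$ conditioned on $A$ gives the first bound, and $e^{-V}\ge1-V$ gives the second. Both survive averaging over the internal randomness.
\end{proof}

\subsection{Identifying the best point from gradients alone}
For the rest of this section, $g$ is either a member of $\Fsm$ or a continuously differentiable $L$-Lipschitz function. Let $x^*$ minimize $g$ over $\D$, and write $\Delta(x)=g(x)-g(x^*)$. In the smooth case $x^*$ is a global minimizer, so $\nabla g(x^*)=0$.

\begin{lemma}\label{lem:diff}
For $x,y\in\D$ and $0<\tau\le\epsilon$, an unbiased estimate of $g(x)-g(y)$ with variance at most $\tau^2$ can be computed from $\lceil2\sigma^2\|x-y\|^2/\tau^2\rceil$ queries.
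\end{lemma}

Comparing every candidate directly with the origin would cost a factor $(R/r)^2$ too much. We let nearby candidates share most of their path to the origin.

\begin{lemma}\label{lem:select}
Let $\cS$ be a list of $n$ points of $\D$, let $0<\eta\le\epsilon$ and let $0<\gamma\le1/2$. With at most
\[
C\big(n+n^{1/3}N^{2/3}\big)(\sigma r/\eta)^2\log(1/\gamma)
\]
queries, one can choose $x\in\cS$ such that $g(x)\le\min_{\cS}g+\eta$ with probability at least $1-\gamma$.
\end{lemma}
Both proofs are in Appendix~\ref{app:select}. The second combines a hierarchy of nets with the median elimination of Even-Dar, Mannor and Mansour \cite{EMM}.

\subsection{Constructing the candidate lists}
All candidates come from uniform starting points in one ball. Its radius is chosen to serve minimizers on the boundary of $\D$ as well as those inside.

\begin{lemma}\label{lem:start}
Let $0<r\le R/2$ and $\cB_r=B\big(0,\sqrt{R^2-r^2+r^2/d}\,\big)\subset\D$. For every $x^*\in\D$ there is a compact set $K\subset B(0,r)$ such that
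\[
\vol K\ge\frac{\vol\cB_r}{24N(r)},\qquad x^*+\lambda K\subset\cB_r\quad\text{for }1\le\lambda\le1+d^{-1/2}.
\]
\end{lemma}
The proof is in Appendix~\ref{app:start}. Next we build several lists, each with its own tolerance for Lemma~\ref{lem:select}.

\begin{lemma}\label{lem:lists}
With at most $CNm$ queries, one can construct lists $\cS_0,\dots,\cS_J$ of points of $\D$, where $J\le d$. They have deterministic sizes $n_j$ and tolerances $\eta_j\in(0,\epsilon]$, and satisfy the following.
\begin{enumerate}
\item[(i)] With probability at least $1/2$, some $\cS_j$ contains a point $x$ with $\Delta(x)\le(1+6/d)\epsilon-\eta_j$.
\item[(ii)] $\sum_j\big(n_j+n_j^{1/3}N^{2/3}\big)(\sigma r/\eta_j)^2\le CNm$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof for smooth functions]
We use the inequality
\begin{equation}\label{eq:interp}
\big\|x-\nabla g(x)/H-x^*\big\|^2\le2\|x-x^*\|^2-r^2\Delta(x)/\epsilon .
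\end{equation}
It is a rearrangement of the interpolation inequality of Taylor, Hendrickx and Glineur \cite{THG} at the pair $x,x^*$. To verify it, put $y=x-x^*$ and $h=\nabla g(x)/H$. Bounding $g$ at $x^*+(y+h)/2$ from below and from above gives
\[
g(x)+\frac H2\langle h,h-y\rangle-\frac H8\|h-y\|^2\le g(x^*)+\frac H8\|y+h\|^2 .
\]
Hence $4\Delta(x)/H\le2\|y\|^2-\|y-h\|^2$, which is \eqref{eq:interp} because $4/H=r^2/\epsilon$. In particular, inside $B(x^*,r)$ an exact gradient step at least doubles the margin $r^2-\|x-x^*\|^2$ as long as $\Delta(x)\ge\epsilon$. A growing margin tolerates growing noise, so the batches can shrink.

\emph{Construction.} Let
\[
a_k=\frac{(3/2)^k}{d},\qquad \eta_k=\frac{a_k\epsilon}{4},\qquad \ell_k=\big\lceil10^4m(4/5)^k\big\rceil ,
\]
and let $J$ be the first index with $a_J>4/7$. Then $a_J\le6/7$ and $J\le\log_{3/2}d\le d$. Put $r_0=r\sqrt{1-1/d}$, so that $N(r_0)\le2N$. A run draws $X_0$ uniformly from $\cB_{r_0}$ and sets
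\[
X_{k+1}=\Pi(X_k-\bar v_k/H),\qquad 0\le k<J,
\]
where $\bar v_k$ is the mean of $\ell_k$ gradient answers at $X_k$. We make $\lceil96N\rceil$ independent runs. The list $\cS_k$ consists of their $k$-th iterates.

\emph{Proof of (i).} Call a run \emph{close} at step $k$ if $\|X_k-x^*\|^2\le(1-a_k)r^2$. Say that it \emph{succeeds} at step $k$ if $\Delta(X_k)\le\epsilon-\eta_k$. By Lemma~\ref{lem:start}, it is close at step $0$ with probability at least $1/(48N)$.

Suppose that it is close at step $k$ and does not succeed there. By \eqref{eq:interp}, the vector $u=X_k-\nabla g(X_k)/H-x^*$ satisfies
\[
\|u\|^2\le(1-7a_k/4)r^2 .
\]
For $k=J$ the right side is negative, so this cannot happen. For $k<J$, put $\xi=\bar v_k-\nabla g(X_k)$. Projection does not increase the distance to $x^*$, so
\[
\|X_{k+1}-x^*\|^2\le\|u\|^2+W,\qquad W=2|\langle u,\xi\rangle|/H+\|\xi\|^2/H^2 .
\]
We use only that each answer has covariance at most $\sigma^2I$. Since $\sigma/(Hr)=\sqrt m/(2d)$, conditionally on the past we have
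\[
\E W\le\frac{2r\sigma}{H\sqrt{\ell_k}}+\frac{d\sigma^2}{H^2\ell_k}
=\frac{r^2}{d}\Big(\sqrt{\frac m{\ell_k}}+\frac m{4\ell_k}\Big)\le\frac{r^2(5/4)^k}{50d}.
\]
The run is close at step $k+1$ unless $W>a_kr^2/4$. By Markov's inequality, this exception has conditional probability at most $\frac2{25}(5/6)^k$. These bounds sum to less than $1/2$. So each run succeeds at some step with probability at least $1/(96N)$, and some run succeeds with probability at least $1-1/e$.

\emph{Cost.} Since $m\ge d^2$, the runs use $\lceil96N\rceil\sum_k\ell_k\le CN(m+d)\le CNm$ queries. Property (ii) follows from $n_k=\lceil96N\rceil$ and $(\sigma r/\eta_k)^2=64m(4/9)^k$.
\end{proof}

For Lipschitz functions, comparing $N$ random points to tolerance $\epsilon/d$ would exceed the budget by a factor $d^2$. We avoid this through a dichotomy. If $g$ rises noticeably just outside $B(x^*,r)$, then one long gradient step lands well inside this ball, and a coarse comparison suffices. If it does not, then good points are plentiful, and a short list suffices.

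\begin{proof}[Proof for Lipschitz functions]
\emph{Construction.} Let $J=\lfloor(d/16)^{1/5}\rfloor$, which may be $0$. Set
\begin{align*}
n_0&=\lceil24(d+5)2^{-J}N\rceil, & \eta_0&=\epsilon/d,\\
n_j&=\lceil96j^22^{-j}N\rceil, & \eta_j&=\epsilon/(8j^4)\qquad(1\le j\le J).
\end{align*}
The list $\cS_0$ consists of $n_0$ independent uniform points of $\cB_r$. For $j\ge1$, the list $\cS_j$ consists of $n_j$ independent copies of
\[
X^+=\Pi\Big(X-\frac{r}{j^2L}\,\bar v\Big),
\]
where $X$ is uniform in $\cB_r$ and $\bar v$ is the mean of $\lceil512mj^4\rceil$ gradient answers at $X$.

\emph{Proof of (i).} Let $Y$ be uniform in the set $K$ of Lemma~\ref{lem:start}. Define $F(\lambda)=\E\Delta(x^*+\lambda Y)$ and $\lambda_j=1+j/d$. Then
\[
F(1)\le Lr=\epsilon,\qquad F'(\lambda)=\E\langle\nabla g(x^*+\lambda Y),Y\rangle .
\]
Also $\lambda_J\le1+d^{-1/2}$, and $\lambda_j^d\ge2^j$ because $1+t\ge2^t$ on $[0,1]$. For $\lambda\in[1,\lambda_J]$, the event $X\in x^*+\lambda K$ has probability at least $\lambda^d/(24N)$. Given this event, $X$ has the law of $x^*+\lambda Y$.

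1) \emph{Suppose that $F'(\lambda)\ge2\epsilon/j^2$ for some $1\le j\le J$ and $\lambda\in[\lambda_{j-1},\lambda_j]$.} Write $s=j^{-2}$. The variable $\langle\nabla g(x^*+\lambda Y),Y\rangle$ is at most $\epsilon$ and has mean at least $2s\epsilon$. It is therefore at least $s\epsilon$ with probability at least $s$. So with probability at least $s2^{j-1}/(24N)$,
\[
\|X-x^*\|\le\lambda_jr\qquad\text{and}\qquad\langle\nabla g(X),X-x^*\rangle\ge sLr .
\]
For such an $X$, using $\lambda_j\le2$ and $j/d\le s^2/16$,
\[
\Big\|X-\frac{sr}L\nabla g(X)-x^*\Big\|\le r\sqrt{\lambda_j^2-s^2}\le r\Big(\lambda_j-\frac{s^2}4\Big)\le r\Big(1-\frac{3s^2}{16}\Big).
\]
Given $X$, we have $\E\|\bar v-\nabla g(X)\|^2\le L^2s^2/512$. Thus $\|\bar v-\nabla g(X)\|\le Ls/16$ with conditional probability at least $1/2$. In that event $\|X^+-x^*\|\le r(1-s^2/8)$, and so $\Delta(X^+)\le\epsilon-\eta_j$. Each point of $\cS_j$ has this property with probability at least $2^j/(96j^2N)\ge1/n_j$.

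2) \emph{Suppose that there is no such $j$ and $\lambda$.} Then
\[
F(\lambda_J)\le\epsilon+\frac{2\epsilon}d\sum_{j\ge1}j^{-2}\le(1+4/d)\epsilon .
\]
Since $\Delta\ge0$ on $\D$, Markov's inequality gives $\Delta(x^*+\lambda_JY)\le(1+5/d)\epsilon$ with probability at least $1/(d+5)$. So each point of $\cS_0$ satisfies $\Delta\le(1+6/d)\epsilon-\eta_0$ with probability at least $2^J/(24(d+5)N)\ge1/n_0$.

In either case, the event in (i) has probability at least $1-1/e$.

\emph{Cost.} Since $2^{-J}N\ge1$, rounding changes the sizes by at most a constant factor. The construction uses at most $CNm\sum_jj^62^{-j}$ queries. Here $(\sigma r/\epsilon)^2=m$, so the sum in (ii) is at most
\[
CNm\Big(d^32^{-J/3}+\sum_{j\ge1}j^{10}2^{-j/3}\Big).
\]
The bracket is bounded by an absolute constant because $d<16(J+1)^5$.
\end{proof}

\section{Main Theorem and Proof}

We now combine the lemmas into matching bounds, and then draw two consequences.

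\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For each of the classes $\Flip$ and $\Fsm$, every $d\ge3$, every admissible $\epsilon$ and every $0<\delta\le1/3$,
\[
\frac1{43}\,Nm\log\frac1\delta\ \le\ T^*(\epsilon,\delta)\ \le\ C\,Nm\log\frac1\delta\,\Big(1+\frac{\log(1/\delta)}{\sqrt N}\Big).
\]
In particular, $T^*(\epsilon,\delta)$ equals $Nm\log(1/\delta)$ up to absolute constants whenever $\delta\ge e^{-\sqrt N}$. The upper bound is attained without function values.
\end{theorem}

\begin{proof}
\emph{Lower bound.} If $T$ queries suffice, Lemma~\ref{lem:coin} gives $T\ge\frac3{64}Nm\log\frac3{4\delta}$. For $\delta\le1/3$ we have $\log\frac3{4\delta}\ge\frac12\log\frac1\delta$, and $3/128>1/43$.

\emph{Upper bound.} For $g\in\Flip$, first replace $g$ by $\widetilde g(x)=\E g(x+(r/d)U)$, where $U$ is uniform in the unit ball. This function is continuously differentiable and $L$-Lipschitz, and $|\widetilde g-g|\le\epsilon/d$. By Rademacher's theorem, a query at $x+(r/d)U$ with a fresh $U$ gives an unbiased estimate of $\nabla\widetilde g(x)$. Its variance is at most $\sigma^2+L^2\le2\sigma^2$. So Lemmas~\ref{lem:diff}--\ref{lem:lists} apply to $\widetilde g$, with $m$ doubled. For $g\in\Fsm$ no replacement is needed.

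A \emph{round} constructs the lists of Lemma~\ref{lem:lists} and applies Lemma~\ref{lem:select} to each $\cS_j$, with tolerance $\eta_j$ and $\gamma=1/2$. By (ii), it costs at most $CNm$ queries. When the event in (i) occurs, condition on the lists and consider the first one that witnesses it. The selection from that list succeeds with probability at least $1/2$. Thus, with probability at least $1/4$, one of the at most $d+1$ selected points has $\Delta\le(1+6/d)\epsilon$.

Perform $\lceil4\log(2/\delta)\rceil$ independent rounds, and gather all the selected points in one list. With probability at least $1-\delta/2$, it contains a point with $\Delta\le(1+6/d)\epsilon$. Apply Lemma~\ref{lem:select} to this list with $\eta=\epsilon/d$ and $\gamma=\delta/2$, and output the result. With probability at least $1-\delta$, the error for the original function is at most $(1+9/d)\epsilon$.

To bound the cost of the last step, put $\Lambda=\log(1/\delta)$. The last list has $n\le Cd\Lambda$ points, so
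\[
n+n^{1/3}N^{2/3}\le CdN^{5/6}\big(1+\Lambda/\sqrt N\big).
\]
By \eqref{eq:basic}, the step costs at most $Cd^3N^{5/6}m\Lambda(1+\Lambda/\sqrt N)$ queries, and $d^3\le CN^{1/6}$.

Finally, run this method with the admissible accuracy $\epsilon/(1+10/d)$ in place of $\epsilon$. With probability at least $1-\delta$, its error is less than $\epsilon$. This change increases $N$, and by \eqref{eq:scale} it increases $Nm$ by a factor of at most $e^{10}$.
\end{proof}

In terms of the expected error, the theorem identifies the leading constant as $d\to\infty$. Let $\epsilon_{\max}$ be the accuracy at which $r=R/2$, namely $LR/2$ or $HR^2/16$.

\begin{corollary}\label{cor:risk}
Assume $\sigma\ge L$ for $\Flip$ and $\sigma\ge HR/4$ for $\Fsm$. Define, respectively,
\[
\bar\epsilon_T=LR\Big(\frac{\sigma^2}{L^2T}\Big)^{1/d}\qquad\text{and}\qquad
\bar\epsilon_T=\frac{HR^2}4\Big(\frac{4\sigma^2}{H^2R^2T}\Big)^{2/(d+2)}.
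\]
There is an absolute constant $A$ such that, whenever $d^{A/d}\bar\epsilon_T\le\epsilon_{\max}$,
\[
d^{-A/d}\,\bar\epsilon_T\le\epsilon_T^*\le d^{A/d}\,\bar\epsilon_T .
\]
\end{corollary}

The same lemmas cover small noise, exact answers and Gaussian noise.

\begin{proposition}\label{prop:other}
Let $r\le R/2$.
\begin{enumerate}
\item[(a)] For $\Flip$ and every $\sigma\ge0$, $T^*(\epsilon,1/3)$ equals $N(1+\sigma^2/L^2)$ up to absolute constants.
\item[(b)] For $\Fsm$ with exact values and gradients, $N/5\le T^*(\epsilon,1/3)\le CN\log d$.
\item[(c)] For $\Fsm$ and $\sigma^2\ge H\epsilon$, Theorem~\ref{thm:main} holds, with other absolute constants, for the oracle that adds independent $\mathcal N(0,\sigma^2I_d)$ noise to the gradient and $\mathcal N(0,\sigma^2r^2)$ noise to the value.
\end{enumerate}
\end{proposition}
The proofs are in Appendices~\ref{app:risk} and~\ref{app:other}.

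\section{Discussion}\label{sec:discussion}

\subsection{Comparison with the bound of Kesari and Honorio \cite{KH}}
Their theorem leaves the normalization of the class implicit, so take $\Flip$ with $L=R=\sigma=1$. Their error sums the gaps over a set of outputs, and hence is at least the gap of any single member of that set. Receiving $\ell$ independent answers for each of $T$ queries is a special case of making $T\ell$ queries. For $T\ell\ge2^d$, Lemma~\ref{lem:coin} with $\epsilon=(64T\ell)^{-1/d}$ gives an expected error of at least
\[
\frac1{16}\Big(\frac{2^d}{T\ell}\Big)^{1/d},\qquad\text{in place of}\qquad c_0\Big(\frac{2^d}{T\ell}\Big)^{1/2}.
\]
Corollary~\ref{cor:risk} supplies the right constant and a matching upper bound. It also shows that the error decays more slowly than $T^{-1/2}$ even for smooth functions. Differentiable classes were left as future work in \cite{KH}.

\subsection{Comparison with exact oracles \cite{NY,Novak,Ma}}
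The exponent $1/d$ and the volume ratio $(LR/\epsilon)^d$ for Lipschitz functions are classical. Our lower bound for this class combines them with a known way of masking gradients. What is new here is that the resulting quantity is the true complexity. With noisy gradients and no values, no further power of $d$ and no logarithm is needed.

For smooth functions, Ma et al.\ \cite{Ma} pack wells of radius $\sqrt{(2\pi^2+\pi)\epsilon/H}$ into a ball. Their functions are also strongly convex far from the origin. On the other side, evaluating $g$ on a net and using $\Delta(x)\le H\|x-x^*\|^2/2$ requires radius $\sqrt{2\epsilon/H}$. The ratio of these radii enters the complexity to the power $d$. We show that the critical radius is exactly $2\sqrt{\epsilon/H}$, which improves both bounds for $\Fsm$ by factors exponential in $d$. Noise then costs the further factor $d^2\sigma^2/(H\epsilon)$.

\subsection{Comparison with noisy values and noisy differences \cite{WBS,DGM}}
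With values alone, observed with constant noise, the worst case complexity for smoothness $k$ is $\epsilon^{-2-d/k}$, up to logarithms and factors depending on $d$ \cite{WBS}. By Theorem~\ref{thm:main}, stochastic gradients save a factor $\epsilon^{-2}$ for $k=1$ and a factor $\epsilon^{-1}$ for $k=2$.

Summing noisy differences along paths, combined with elimination, is used by Di Castro, Gentile and Mannor \cite{DGM} for bandits on graphs. Their bound for general graphs involves the diameter and logarithms of the number of nodes. Lemma~\ref{lem:select} avoids such factors because, for $d\ge3$, the cost of a hierarchy of nets is dominated by its finest level. Randomized integration of gradients along segments is also used in sampling, for example in \cite{OW}.

\section{Conclusion}
We have determined the number of stochastic gradients needed for global minimization of Lipschitz and of smooth functions, up to absolute constants, in every dimension $d\ge3$. The constant in the upper bound is large, and we have not tried to optimize it. Some cases remain open. For smooth functions with $\sigma^2<H\epsilon$, our results place $T^*(\epsilon,1/3)$ only between $N/5$ and $Cd^2N$. With exact values and gradients, a factor $\log d$ remains. It would also be interesting to find the base of the exponential for functions with a Lipschitz Hessian.

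\appendix
\section{Detailed Proofs}

\subsection{Proof of Lemma~\ref{lem:prior}}\label{app:prior}
\begin{proof}
If $\sqrt d\,r\le R$, let $\mu$ be uniform on $\D$. Then $\mu(B(x,t))\le(t/R)^d$ and $N\le2(R/r)^d$, which gives the first inequality.

Otherwise let $\mu$ be uniform on the sphere of radius $R$. If $B(x,t)$ meets the sphere, then $x\ne0$ and every point of the intersection lies within distance $t$ of the ray through $x$. The intersection is thus contained in a cap of angular radius $\arcsin(t/R)\le\pi/6$. This cap projects onto a $(d-1)$-dimensional ball of radius $t$, and its area is at most $2/\sqrt3$ times the volume of that ball. By \eqref{eq:omega},
\[
\mu(B(x,t))\le\frac2{\sqrt3}\,\frac{\omega_{d-1}}{d\,\omega_d}\Big(\frac tR\Big)^{d-1}\le\frac1{\sqrt d}\Big(\frac tR\Big)^{d-1}.
\]
Since now $N\le2\sqrt d\,(R/r)^{d-1}$, the first inequality follows again.

For $\Flip$, it gives $\E G_z(x)^2\le2L^2/N=2\sigma^2/(Nm)$. For $\Fsm$, it gives
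\[
\E G_z(x)^2=H^2\int_0^r2(r-t)\,\mu(B(x,t))\,dt\le\frac{4H^2r^2}{Nd(d+1)}\le\frac{16H\epsilon}{Nd^2}=\frac{16\sigma^2}{Nm}.\qedhere
\]
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:diff} and~\ref{lem:select}}\label{app:select}
\begin{proof}[Proof of Lemma~\ref{lem:diff}]
Assume $s=\|x-y\|>0$ and let $n=\lceil2\sigma^2s^2/\tau^2\rceil$. Then $n\ge\sqrt n\ge\sigma s/\tau$. Draw independent $U_i$ uniform on $[(i-1)/n,i/n]$ and form
\[
\frac1n\sum_{i=1}^n\big\langle\widehat v\big(y+U_i(x-y)\big),\,x-y\big\rangle .
\]
Its mean is $g(x)-g(y)$, and its summands are independent. Given $U_i$, a summand has variance at most $\sigma^2s^2$. In the Lipschitz case its conditional mean ranges over an interval of length at most $2Ls\le2\sigma s$. In the smooth case the length is at most $Hs^2/n\le Hs\epsilon/\sigma\le\sigma s$. In both cases the conditional mean has variance at most $\sigma^2s^2$. The estimate therefore has variance at most $2\sigma^2s^2/n\le\tau^2$.
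\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
\emph{Step 1: scores.} We claim that for $0<\tau\le\epsilon$, every point $x$ of a list of size $n$ can be given a score with mean $g(x)-g(0)$ and variance at most $\tau^2$, at a total cost of at most
\begin{equation}\label{eq:score}
C\big(n+n^{1/3}N^{2/3}\big)(\sigma r/\tau)^2 .
\end{equation}
The scores of different points need not be independent.

Let $q\ge1$ be the least integer with $(3\cdot2^q)^d\ge n$. Let $P_0=\{0\}$, and let $P_q$ be the list. For $0<k<q$, let $P_k$ be a maximal $2^{-k}R$-separated subset of $\D$. The volume bound and the choice of $q$ give $|P_k|\le(3\cdot2^k)^d$ for all $k\le q$. Minimality of $q$ gives $|P_k|\le n2^{-d(q-1-k)}$ for $0<k<q$. Since $d\ge3$,
\[
\sum_{k=1}^q|P_k|\le3n,\qquad |P_k|^{1-2/d}\le2^{1-(q-k)}n^{1-2/d}\quad(1\le k\le q).
\]
For $1\le k\le q$, join each point of $P_k$ to a nearest point of $P_{k-1}$. These edges of level $k$ have length at most $2^{1-k}R$. Their squared lengths sum to at most
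\[
4^{1-k}R^2|P_k|\le36R^2|P_k|^{1-2/d}\le72\cdot2^{-(q-k)}R^2n^{1-2/d}.
\]
Use Lemma~\ref{lem:diff} to estimate the increment of $g$ along each edge of level $k$, independently, with variance at most $\frac{\tau^2}4(3/4)^{q-k}$. The score of a point is the sum of the estimates along its path from $0$. It has the required mean and variance. The number of queries is at most
\[
3n+C\frac{\sigma^2R^2n^{1-2/d}}{\tau^2}\sum_{k=1}^q(2/3)^{q-k}.
\]
Now $R^2n^{1-2/d}\le r^2n(N/n)^{2/d}\le r^2(n+n^{1/3}N^{2/3})$, and $\sigma r/\tau\ge1$ by \eqref{eq:basic}. This proves \eqref{eq:score}.

\emph{Step 2: elimination.} In phase $i=1,2,\dots$, let $n'$ be the size of the current list, and stop if $n'=1$. Put
\[
\zeta_i=\frac{\eta}{20}(0.9)^{i-1},\qquad\gamma_i=2^{-i-2}\gamma .
\]
Repeat Step 1 independently $\lceil C\log(1/\gamma_i)\rceil$ times on the current list with $\tau=\zeta_i/2$, and give each point its median score. Keep the $\lfloor n'/2\rfloor\ge n'/3$ points with the lowest medians.

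Call a point $x$ \emph{wrong} if its median differs from $g(x)-g(0)$ by more than $\zeta_i$. By the inequalities of Chebyshev and Hoeffding, each point is wrong with probability at most $\gamma_i$. Fix a best point of the current list. By Markov's inequality, with probability at least $1-4\gamma_i$ this point is not wrong and fewer than $n'/3$ points are wrong. In that event, either the best point survives, or some survivor that is not wrong has a median no larger than that of the best point. So the minimum of $g$ over the list rises by at most $2\zeta_i$. The guarantee follows from $\sum_i2\zeta_i\le\eta$ and $\sum_i4\gamma_i\le\gamma$.

In phase $i$ we have $n'\le2^{1-i}n$. By \eqref{eq:score}, the total cost is at most
\[
C\big(n+n^{1/3}N^{2/3}\big)(\sigma r/\eta)^2\sum_{i\ge1}\Big(\frac{2^{-1/3}}{0.81}\Big)^i\big(i+\log(1/\gamma)\big).
\]
As $2^{-1/3}<0.8$, the last sum is at most $C\log(1/\gamma)$.
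\end{proof}

\subsection{Proof of Lemma~\ref{lem:start}}\label{app:start}
\begin{proof}
Write $a=r/R\le1/2$ and $x^*=\theta Ru$, with $\|u\|=1$ and $0\le\theta\le1$. Let
\[
K=\{y\in B(0,r):\langle y,u\rangle\le-ar\}.
\]
For $y\in K$ and $1\le\lambda\le1+d^{-1/2}$,
\[
\|Ru+\lambda y\|^2\le R^2-2\lambda r^2+\lambda^2r^2\le R^2-r^2+r^2/d,\qquad\|\lambda y\|^2\le3r^2\le R^2-r^2 .
\]
So $Ru+\lambda y$ and $\lambda y$ lie in $\cB_r$. By convexity, so does $x^*+\lambda y$.

Next, $\vol K=\omega_{d-1}r^d\int_a^1(1-s^2)^{(d-1)/2}ds$. Put $h=1/(4\sqrt d\,(1+a\sqrt d))$. Then $a+h<1$ and $2ah+h^2\le9/(16d)$. For $s\in[a,a+h]$, it follows that $1-s^2\ge(1-a^2)(1-\frac3{4d})$. Bernoulli's inequality gives $(1-\frac3{4d})^{(d-1)/2}\ge1/2$. Hence
\[
\vol K\ge\tfrac12\,\omega_{d-1}r^dh\,(1-a^2)^{d/2}.
\]
Since $a^2/(1-a^2)\le1/3$, we also have $\vol\cB_r\le e^{1/6}\omega_dR^d(1-a^2)^{d/2}$. By \eqref{eq:omega},
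\[
\frac{\vol K}{\vol\cB_r}\ge\frac1{8\sqrt{2\pi}\,e^{1/6}N(r)}\ge\frac1{24N(r)}.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:risk}}\label{app:risk}
\begin{proof}
Under the assumption on $\sigma$, every $\epsilon\le\epsilon_{\max}$ is admissible. Substitution gives $T\le M(\bar\epsilon_T)\le d^3T$.

\emph{Lower bound.} Let $\epsilon=(16d)^{-2/d}\bar\epsilon_T$. By \eqref{eq:scale}, $M(\epsilon)\ge16dT$. Also $2/N\le1/d$. The second bound of Lemma~\ref{lem:coin} gives $\epsilon_T^*\ge(1-2/d)\epsilon\ge d^{-11/d}\bar\epsilon_T$.

\emph{Upper bound.} Let $\epsilon_0=d^{A_0/d}\bar\epsilon_T$, with $A_0\le A$ chosen below. Put $\epsilon_k=2^k\epsilon_0$ and $\delta_k=4^{-k}/d$. Let $q$ be the last index with $\epsilon_q\le\epsilon_{\max}$. For $0\le k\le q$, let $x_k\in\D$ be the output of the method of Theorem~\ref{thm:main} with parameters $(\epsilon_k,\delta_k)$.

Set $y_0=x_0$. For $k=1,\dots,q$, estimate $g(y_{k-1})-g(x_k)$ to within $\epsilon_k$ with probability at least $1-\delta_k$. Set $y_k=x_k$ if the estimate exceeds $\epsilon_k$, and $y_k=y_{k-1}$ otherwise. Output $y_q$.

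For the estimate, take the median of $\lceil C\log(1/\delta_k)\rceil$ copies of the estimate of Lemma~\ref{lem:diff} with $\tau=\epsilon_k/6$. Its error is at most $\epsilon_k/3$ with the required probability. For $\Flip$ we apply this to the smoothed function from the proof of Theorem~\ref{thm:main}, which adds at most $2\epsilon_k/d\le2\epsilon_k/3$. As $(\sigma R/\epsilon_k)^2\le M(\epsilon_k)$, the estimate costs at most $CM(\epsilon_k)\log(1/\delta_k)$ queries. By \eqref{eq:scale}, the whole method costs at most
\[
C\sum_kM(\epsilon_k)\log^2(1/\delta_k)\le CdM(\epsilon_0)\le Cd^{4-A_0/2}T .
\]
This is at most $T$ when $A_0$ is a large enough absolute constant.

Call level $k$ \emph{bad} if $x_k$ has error at least $\epsilon_k$ or the estimate at that level is inaccurate. This has probability at most $2\delta_k$. At a level $k\ge1$ that is not bad,
\[
g(y_k)\le\min\{g(y_{k-1}),\,g(x_k)+2\epsilon_k\}.
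\]
If no level is bad, the final error is at most $\epsilon_0$. If the last bad level is $k<q$, the error is at most $3\epsilon_{k+1}=6\epsilon_k$. If it is $q$, the error is at most $\max_{\D}g-\min g\le32\epsilon_{\max}\le64\epsilon_q$. The expected error is therefore at most
\[
\epsilon_0+\sum_k128\,\delta_k\epsilon_k\le(1+256/d)\epsilon_0\le d^{256/d}\epsilon_0 .
\]
Take $A=A_0+256$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:other}}\label{app:other}
\begin{proof}
First consider the exact oracle on $g_z$ with $z\sim\mu$. As in Lemma~\ref{lem:coin}, fix the queries and the output that result when all answers are zero. The method fails unless $z$ lies within distance $r$ of one of these $T+1$ points. By Lemma~\ref{lem:prior}, success with probability $2/3$ requires $2(T+1)/N\ge2/3$. Since $N\ge8$, this gives $T\ge N/5$ for both classes.

(a) For $\sigma\ge L$, apply Theorem~\ref{thm:main}. For $\sigma<L$, the exact oracle is allowed, which gives the lower bound. The upper bound for $\sigma=L$ still applies.

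(b) It remains to prove the upper bound. Use the smooth construction of Lemma~\ref{lem:lists} with one exact query per step, and output the iterate of lowest value. Now $W=0$, so every run that is close at step $0$ succeeds at some step. The error is less than $\epsilon$ with probability at least $1-e^{-2}$. The number of queries is $\lceil96N\rceil(J+1)\le CN\log d$.

(c) In the smooth case, Lemmas~\ref{lem:diff}, \ref{lem:select} and~\ref{lem:lists} use only that the gradient noise has covariance at most $\sigma^2I$. So the upper bound holds unchanged.

For the lower bound, let $\mathbb P$ be the joint law of $z\sim\mu$, the transcript and the output when the objective is $g_z$. Let $\mathbb Q$ be their joint law when the objective is identically $0$, so that $z$ is independent of the rest. The chain rule for the Kullback--Leibler divergence and Lemma~\ref{lem:prior} give
\[
\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=\E_{\mathbb Q}\sum_{t=1}^T\frac{\|\nabla g_z(x_t)\|^2+g_z(x_t)^2/r^2}{2\sigma^2}\le\frac{16T}{Nm}.
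\]
The event $\|\widehat x-z\|>r$ has probability at least $3/4$ under $\mathbb Q$ and at most $\delta$ under $\mathbb P$. By data processing, the divergence is at least $\frac34\log\frac1\delta-\log2$. For $\delta\le1/3$ this is at least $\frac1{10}\log\frac1\delta$. Hence $T\ge\frac1{160}Nm\log\frac1\delta$.
\end{proof}

\end{document}
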